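# The limit of dimension reduction for distribution function estimation with incomplete data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a response is missing at random, one scalar working index suffices for doubly robust estimation of its distribution function at one threshold. We ask how many thresholds $m$ indices can serve. The indices are arbitrary nonrandom functions of the covariates, the estimator uses only their ranks, and the selection probability is unknown, bounded away from zero and not assumed smooth. Suppose that the conditional probabilities at $r$ thresholds have a joint density. If $m<r/2$, no choice of indices gives a worst-case rate polynomially faster than $N^{-m/r}$, even when the conditional distribution of the response is known. We construct doubly robust estimators that attain this rate, and that attain $N^{-1/2}$ once $m\ge r/2$. Thus two working indices can be merged into one at no cost in rate, but three cannot. For the entire distribution function, with bounded conditional densities on $[0,1]$ and any number of covariates, the worst-case rate is $1/(m\log N)$ for $m\le N^{1/2}/\log N$.

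**Keywords:** dimension reduction; distribution function; double robustness; ignorable missingness; minimax lower bound; ranks

## 1 Introduction

Studies with incomplete responses often record many covariates and adjust for a few summary scores. When the target is a distribution function, the appropriate score changes with the threshold: the covariates that predict a very low response need not predict a very high one. It is therefore useful to know how many scores are needed.

We observe independent copies

$$(X_i,\delta_i,\delta_iY_i),\qquad i=1,\dots,N, \tag{1}$$

where $X\in\mathbb R^d$ has law $G$ and $\delta$ indicates that $Y$ is observed. Missingness is ignorable:

$$\Pr(\delta=1\mid X,Y)=\pi(X)\ge\eta>0. \tag{2}$$

Write $Q(y|x)=\Pr(Y\le y\mid X=x)$. The target is $F(y)=E\,Q(y|X)$.

Hu, Follmann & Qin (2011) proposed kernel dimension reduction (KDR), a weighted kernel regression on a scalar working index $S(X)$. It is designed to be consistent if the working selection probability is correct, or if $Q(y|X)=L\{S(X)\}$ for an unspecified link $L$. They refit the index at each threshold, but use a single index for the whole curve when they estimate a quantile. A single index satisfying their link condition at every $y$ always exists, if continuity is not required, because one real number can encode a vector. The limit on dimension reduction is therefore a matter of rates.

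Earlier work is of two kinds. The first assumes, or approximates, a low dimensional summary of the conditional distribution (Hall & Yao, 2005; Hansen, 2008; Henzi et al., 2023). The second concerns the error of adjustment. Abadie & Imbens (2006) obtained a bias of order up to $N^{-1/r}$ for one procedure, matching on $r$ variables. Minimax lower bounds were given by Robins & Ritov (1997), Robins et al. (2009), Zeng et al. (2024) and, for models with smooth regressions on fitted scores, Bonvini et al. (2024). Those bounds come from ignorance of $Q$. They do not measure the loss caused by the reduction, and we know of no earlier bound that holds over all choices of $m$ indices.

We prove such a bound for estimators that are invariant to increasing transformations of each index. It holds with $Q$ known, with $G$ known up to a factor arbitrarily close to one, and with $\pi$ arbitrarily close to a constant. Its exponent is attained. The main difficulty is that units which are neighbours in one index are linked to other units through the remaining indices, so the usual matching of moments cell by cell fails. We instead match the moments of all small connected configurations, adapting an idea from extremal graph theory (Erdős et al., 1979).

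Section 2 defines the estimators and Section 3 states the results. Section 4 gives two examples and Section 5 discusses the scope. Proofs are in the appendix.

## 2 Methodology

An *$m$-index* is a nonrandom measurable map $S=(S_1,\dots,S_m)$ from the covariate space to $\mathbb R^m$. It may depend on $N$. The *ranks* of the sample are the signs, including zeros, of all differences $S_j(X_i)-S_j(X_{i'})$. Let $p(x)\in[\eta,1]$ be a fixed working selection probability.

An estimator is *link-free* if it depends on the data only through the ranks and $\{\delta_i,\delta_iY_i,p(X_i)\}_{i\le N}$. It may use independent random numbers. Examples are stratification at sample quantiles, isotonic regression, and KDR applied to the rank-transformed index. Some restriction of this kind is needed, since otherwise an estimator could read $X$ from the digits of $S_1$.

Let $V=(V_1,\dots,V_r)$ be given working scores with values in $[0,1]^r$. We reduce them to $m\le r$ indices in two ways.

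**Pairing and matching.** Suppose $m\ge r/2$ and $V_l$ is the score for threshold $y_l$. Repeat the last score if $r$ is odd. Let $h$ be Hilbert's curve, which maps $[0,1]$ onto $[0,1]^2$ and is Hölder of order $1/2$. Put

$$S_j=\min h^{-1}(V_{2j-1},V_{2j}).$$

Retain each complete case independently with probability $\eta/p(X_i)$. For $l\in\{2j-1,2j\}$, arrange all units on a circle in the order of $S_j$, breaking ties by label. Let $i^*$ be the first retained unit at or after $i$, and set

$$\widehat F_M(y_l)=N^{-1}\sum_{i=1}^N I(Y_{i^*}\le y_l), \tag{3}$$

or zero if no unit is retained. Ordering points along a space-filling curve is a standard way to obtain a short tour (Platzman & Bartholdi, 1989).

**Digits and balancing.** List the first binary digits of $V_1,\dots,V_r$, then their second digits, and so on, as $b_1,b_2,\dots$. Deal these digits to the indices in turn:

$$S_j=\sum_{k\ge1}3^{-k}b_{j+m(k-1)},\qquad j=1,\dots,m. \tag{4}$$

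We combine this index with minimax balancing weights, as in Hirshberg & Wager (2021), computed from ranks alone. Given a set $\mathcal Y$ of thresholds and a class $\mathcal Q$ of conditional distributions, let

$$\mathcal F=\big\{(q(y|x_i))_{i\le N}:\ q\in\mathcal Q,\ y\in\mathcal Y,\ (x_i)\text{ has the same ranks as }(X_i)\big\},$$

$$\Psi(w)=\sup_{f\in\mathcal F}\Big|N^{-1}\sum_i(\delta_iw_i-1)f_i\Big|.$$

Let $\tau$ be the supremum of $E\Psi(1/\pi)$ over all $G$ and all $\pi\ge\eta$, and fix $\gamma\in(0,1)$. If $\Psi(1/p)\le2\tau/\gamma$, take $\widehat w_i=1/p(X_i)$. Otherwise let $\widehat w$ minimize $\Psi$ over $[1,1/\eta]^N$. Set

$$\widehat F_B(y)=N^{-1}\sum_i\delta_i\widehat w_iI(Y_i\le y). \tag{5}$$

Both (3) and (5) are link-free, and (5) can be used with any $m$-index.

## 3 Asymptotic properties

Fix a nonatomic covariate law $\mu$, a conditional distribution $Q$ and thresholds $y_1,\dots,y_r$. The following condition says that the thresholds carry $r$ distinct pieces of covariate information.

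**(C)** Under $\mu$, the law of $\mathbf Q(X)=(Q(y_1|X),\dots,Q(y_r|X))$ has a nonzero absolutely continuous part in $\mathbb R^r$.

For $0<\zeta\le1/4$, let $\mathcal P(\zeta)$ contain the laws with this $Q$, with $|dG/d\mu-1|\le\zeta$ and with $|\pi-1/2|\le\zeta$.

**Theorem 1.** *Assume (C), let $p\equiv1/2$, and let $m<r/2$. For every $\zeta\in(0,1/4]$ and $\nu>0$,*

$$\liminf_{N\to\infty}\ \inf_{S,\widehat F}\ \max_{l\le r}\ \sup_{P\in\mathcal P(\zeta)}P\big\{|\widehat F(y_l)-F(y_l)|\ge N^{-m/r-\nu}\big\}\ge\frac12 .$$

*The infimum is over all $m$-indices and link-free estimators, both of which may depend on $Q$ and $\mu$. The bound remains true if the estimator is also told where each $S_j(X_i)$ falls among $N$ fixed cut points for that index.*

**Remark 1**—KDR on the untransformed index is not link-free, but it obeys a similar bound. Assume (C) with $r\ge2$, and let $p\equiv1/2$. Take any scalar index, any positive log-concave kernel, and any bandwidth determined by the complete cases. Then KDR, in its version without smoothing in $y$, has absolute bias at least $cN^{-1/(r-1)}$ at some $y_l$ under some law in $\mathcal P(\zeta)$. The constant $c>0$ does not depend on the index, kernel or bandwidth.

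The next theorem shows that the exponent in Theorem 1 cannot be improved.

**Theorem 2.** *Let $1\le m\le r$, let $G$ be arbitrary, and let $\pi,p\ge\eta$. Below, $C$ depends only on $r,\eta,\Lambda$ and $\gamma$.*

*(a) Let $m\ge r/2$. Suppose that either $p=\pi$, or $Q(y_l|x)=L_l\{V_l(x)\}$ for unknown $\Lambda$-Lipschitz links $L_1,\dots,L_r$. Then*

$$\max_l E|\widehat F_M(y_l)-F(y_l)|\le CN^{-1/2}.$$

*(b) Use the index (4). Let $\mathcal Q$ consist of the $q$ with $q(y|x)=L_y\{V(x)\}$ for $y\in\mathcal Y$, where each $L_y$ has partial derivatives through order $m$ that are continuous and bounded by $\Lambda$ on $[0,1]^r$. If $Q\in\mathcal Q$, then with probability at least $1-\gamma$,*

$$\sup_{y\in\mathcal Y}|\widehat F_B(y)-F(y)|\le C\begin{cases}N^{-m/r},&m<r/2,\\ N^{-1/2}\log (eN),&m=r/2,\\ N^{-1/2},&m>r/2.\end{cases} \tag{6}$$

*If $p=\pi$, the bound $CN^{-1/2}$ holds with the same probability for every $Q$.*

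Taking $V=\mathbf Q$ makes every link a coordinate map. Hence, under (C), **link-free estimation at $r$ thresholds can be uniformly root-$N$ consistent if and only if $m\ge r/2$.** With fewer indices, the minimax exponent is $m/r$.

**Remark 2**—Hu et al. (2011) require a continuous index. This changes none of the rates over $\mathcal P(\zeta)$. By the theorems of Lusin and Tietze, any index agrees with a continuous one outside a set of $\mu$-measure $N^{-2}$. The sample meets that set with probability at most $2/N$.

We finally remove the finite dimensional structure and estimate the whole curve.

**Theorem 3.** *Let $N\ge2$ and $1\le m\le N$.*

*(a) Let $q$ be a working conditional distribution on $[0,1]$ with conditional densities at most 2, in any covariate dimension. There is an $m$-index for which (5), with $\mathcal Q=\{q\}$ and $\mathcal Y=[0,1]$, has the following property for all $G$ and all $\pi,p\ge\eta$. If $Q=q$, then with probability at least $1-\gamma$,*

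$$\sup_{y\in[0,1]}|\widehat F_B(y)-F(y)|\le C\{N^{-1/2}+(m\log N)^{-1}\}.$$

*If $p=\pi$, the bound $CN^{-1/2}$ holds with the same probability for every $Q$. Here $C$ depends only on $\eta$ and $\gamma$.*

*(b) Let $p\equiv1/2$. There are $d=O(m\log N)$ and a model $Q(y|x)$, affine in $x\in[0,1]^d$ and with conditional densities in $[1/2,3/2]$, with the following property. For every $m$-index and link-free estimator,*

$$P\{|\widehat F(y)-F(y)|\ge c/(m\log N)\}\ge0.45$$

*for some $y$ and some law with covariate density in $[3/4,5/4]$ and $\pi\in[2/5,2/3]$. The constant $c>0$ is universal. The same bound holds for link-free estimation of some quantile.*

In this class, the number of indices needed for root-$N$ estimation is therefore of exact order $N^{1/2}/\log N$.

## 4 Two examples

The HIV analysis of Hu et al. (2011) fits separate indices at three viral load thresholds: 50, 400 and 1500 copies/mL. Regard three such scores as fixed and correct, with Lipschitz links. By Theorem 2(a), two indices give the root-$N$ rate at all three thresholds. If (C) holds, Theorem 1 shows that a link-free analysis based on one index cannot have a worst-case exponent better than $1/3$.

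Next consider the linear logistic model

$$\operatorname{logit}Q(y|x)=y+(2d^2)^{-1}\sum_{l=1}^dx_l\sin(ly),\qquad x\in[0,1]^d,$$

with $\mu$ uniform. The logistic working index is exactly right at each $y$. The functions $\sin(ly)$ are linearly independent, so (C) holds with $r=d$ at suitable thresholds. Theorem 2(b) applies with $V=X$ and $\mathcal Y=\mathbb R$. The best scalar index for link-free estimation of the whole curve therefore has exponent $1/d$ when $d\ge3$. This is the order of the bias bound for matching on all $d$ covariates, with no reduction at all.

## 5 Discussion

The lower bounds fix the index first and then take the worst selection probability. They do not cover randomized indices or indices fitted to the sample, and for randomized indices they are false.

To see this, suppose $F$ is continuous and draw $S_i$ independently from $Q(\cdot|X_i)$. If $k$ observed responses are at most $y$, let $\widehat s$ be the $k$th smallest $S_i$ among complete cases, with $\widehat s=-\infty$ for $k=0$. Estimate $F(y)$ by the proportion of all $S_i$ that are at most $\widehat s$. Both $S$ and $Y$ have law $F$ overall, and they have a common law $F_{cc}$ among complete cases. Since $dF\le\eta^{-1}dF_{cc}$, three applications of the Dvoretzky–Kiefer–Wolfowitz inequality give a uniform error $O_p(N^{-1/2})$. This is the quantile matching idea of Athey & Imbens (2006). In the setting of Theorem 3, one random draw thus achieves a rate that requires about $N^{1/2}/\log N$ nonrandom indices.

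We have not removed the factor $N^{-\nu}$ in Theorem 1 or the logarithm in (6). We make no claim of efficient asymptotic variance, or that (5) can be computed quickly.

## APPENDIX: PROOFS

### A.1 A moment matching lemma

A *pattern* $H$ consists of a set $\{1,\dots,n\}$, $m$ partitions of it, and a subset $A$. It is *connected* if any two elements are joined by a chain whose successive elements share a class in some partition.

An *array* of order $k$ is a pair $K=(W,U)$ of real functions on $\{1,\dots,k\}^m$. A *labelling* assigns a label in $\{1,\dots,k\}$ to each class, separately for each partition. It gives element $i$ a vector $\omega(i)$ of $m$ labels. Define

$$\hom(H,K)=\sum_{\text{labellings}}\ \prod_{i\notin A}W\{\omega(i)\}\prod_{i\in A}U\{\omega(i)\}.$$

Let $H_0$ be the pattern with $n=1$ and $A=\{1\}$.

**Lemma 1.** *For all integers $m,D\ge1$ and all $\kappa>0$, there are arrays $K_1,K_2$ of the same order, both with $|W-1|<\kappa$ and $|U|<\kappa$, such that $\hom(H_0,K_1)\ne\hom(H_0,K_2)$, while $\hom(H,K_1)=\hom(H,K_2)$ for every other connected pattern with $n\le D$.*

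This is an analogue of the independence of connected subgraph densities (Erdős et al., 1979), from which we take the use of direct sums.

*Proof.* Let $\Phi(K)$ be the finite vector of values $\hom(H,K)$ over connected $H\ne H_0$ with $n\le D$. Let $\psi(K)=\hom(H_0,K)$. For each order these are polynomial maps.

Define $K\oplus K'$ by placing the two arrays on disjoint label sets, with zeros at all mixed entries. In a connected pattern, a labelling with nonzero product uses only one of the two label sets. So $\Phi$ and $\psi$ are additive under $\oplus$.

Let $s$ be the largest rank of the derivative $d\Phi$ over arrays of all orders, and let $K_0$ attain it. Form

$$K^*=K_0\oplus(0,t_1)\oplus\dots\oplus(0,t_D),$$

where the added arrays have order one and the $t_a$ are distinct. They contribute $\sum_at_a^n$ to a connected pattern with $A=\{1,\dots,n\}$, and zero to every other connected pattern. By the Vandermonde determinant there is a direction $\dot t$ with

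$$\sum_ant_a^{n-1}\dot t_a=I(n=1),\qquad n=1,\dots,D.$$

In this direction $d\Phi=0$ and $d\psi=1$. Directions within $K_0$ give $d\Phi$ rank $s$. Hence $d(\Phi,\psi)$ has rank at least $s+1$ at $K^*$.

Some minor of order $s+1$ is therefore a nonzero polynomial in the entries of the array. It is nonzero at some $K_1$ in the open set $\{|W-1|<\kappa,\ |U|<\kappa\}$. Near $K_1$, the rank of $d\Phi$ is at least $s$, so it equals $s$ by maximality. By the constant rank theorem, the level set of $\Phi$ through $K_1$ is locally a manifold with tangent space $\ker d\Phi$. The derivative $d\psi$ does not vanish on this space. A suitable nearby point of the level set serves as $K_2$. ∎

### A.2 Proof of Theorem 1

We use two priors with matching moments, a method applied to independent cells by Wu & Yang (2016) and Zeng et al. (2024).

It suffices to treat $\nu$ so small that $(1+\nu)m/r<1/2$. Put $B=\lceil N^{1+\nu}\rceil$ and fix an integer $D>1/\nu$. All constants and $o(1)$ terms below are uniform in $S$ and $\widehat F$.

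**Step 1: slabs and cells.** For each $j$, cut the line at the quantiles of $S_j$ under $\mu$ of orders $1/B,\dots,(B-1)/B$, and at the $N$ extra cut points if these are given. The inverse image of each resulting open interval has mass at most $1/B$. Since $\mu$ is nonatomic, the inverse image of each cut point can be split into pieces of mass at most $1/B$.

This partitions the covariate space into at most $5B$ sets, called *$j$-slabs*. For points in different $j$-slabs, the two slabs determine the sign of $S_j(x)-S_j(x')$. A *cell* is an intersection of one slab for each $j$. There are at most $M=(5B)^m$ cells.

**Step 2: a perturbation within cells.** By (C), there are a set $E$ with $e_0=\mu(E)>0$ and a constant $A_0$ such that the image of $\mu|_E$ under $\mathbf Q$ has density at most $A_0$. Call a cell $c$ large if $\mu(c\cap E)\ge e_0/(2M)$. Large cells carry at least half the mass of $E$.

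In a large cell, form the box whose $l$th side joins the $1/(4r)$ and $1-1/(4r)$ quantiles of $Q(y_l|X)$ under $\mu(\cdot\mid c\cap E)$. The box has conditional probability at least $1/2$, so its volume is at least $e_0/(4A_0M)$. Some side therefore has length at least

$$\rho=\{e_0/(4A_0M)\}^{1/r}\asymp N^{-(1+\nu)m/r}.$$

One value of $l$ gives such a side in cells that together carry mass at least $e_0/(2r)$ of $E$. Fix $y=y_l$.

In each of these cells, put $f=t_c$ on the upper tail of $Q(y|X)$ in $c\cap E$, and $f=-t_c$ on the lower tail. Each tail has mass $\mu(c\cap E)/(4r)$. Choose $t_c\in(0,1]$ so that

$$\Delta_c:=\int_cf(x)Q(y|x)\,d\mu(x)=\rho\,\mu(c\cap E)/(4r).$$

Put $f=0$ everywhere else, so that $\Delta_c=0$ in the other cells. Then

$$|f|\le1,\qquad\int_cf\,d\mu=0,\qquad0\le\Delta_c\le\rho\mu(c),\qquad\sum_c\Delta_c\ge\frac{\rho e_0}{8r^2}. \tag{A.1}$$

**Step 3: two priors.** Let $(W,U)$ be either array from Lemma 1. Assign a label to every slab, and let $\omega(x)$ be the vector of labels of the $m$ slabs containing $x$. It is constant on cells. Put $Z=\int W\{\omega(x)\}\,d\mu$. Give $(X,\delta)$ the density

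$$\frac{W\{\omega(x)\}+(1-\delta)f(x)U\{\omega(x)\}}{2Z} \tag{A.2}$$

with respect to $\mu$ and counting measure. It integrates to one by (A.1). Draw $Y$ from $Q(\cdot|X)$, independently of $\delta$ given $X$.

Here $dG/d\mu=(W+fU/2)/Z$ and $\pi=W/(2W+fU)$. Fix $\kappa\le1/2$ small enough that all these laws lie in $\mathcal P(\zeta)$. With $F_{cc}(y)=\Pr(Y\le y\mid\delta=1)$, we have

$$F(y)-F_{cc}(y)=\frac{\rho T}{2Z},\qquad T=\rho^{-1}\sum_cU\{\omega(c)\}\Delta_c. \tag{A.3}$$

Prior $a\in\{1,2\}$ uses $K_a$ and gives each assignment of labels probability proportional to $Z^N$. Let $E_0$ denote expectation under independent uniform labels. The factor $Z^N$ cancels the normalization in (A.2), so the mixture density of $(X_i,\delta_i)_{i\le N}$ is proportional to

$$E_0\prod_{i=1}^N\big[W\{\omega(x_i)\}+(1-\delta_i)f(x_i)U\{\omega(x_i)\}\big]. \tag{A.4}$$

**Step 4: the mixtures cannot be distinguished.** Join two units if they share a slab, and call the connected components *clusters*. Let $\mathcal E$ be the event that every cluster has at most $D$ units.

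On its complement, some $D+1$ units are joined by a spanning tree. Since $dG/d\mu\le2$, successively integrating out leaves shows that a given tree has probability at most $(2m/B)^D$. Under every law above,

$$\Pr(\mathcal E^c)\le N^{D+1}(D+1)^{D-1}(2m/B)^D=O(N^{1-\nu D})=o(1).$$

Different clusters involve different slabs, so (A.4) factors over clusters. Expand the factor of one cluster according to the subset $A$ of units that contribute the second summand. Each term is $\prod_{i\in A}(1-\delta_i)f(x_i)$ times $\hom(H,K_a)$, divided by the number of labellings of $H$. Here $H$ is the connected pattern given by $A$ and the shared slabs.

By Lemma 1, the factor is the same under both priors for clusters of sizes $2,\dots,D$. For an isolated unit it is

$$\overline W+(1-\delta_i)f(x_i)\overline U_a,$$

where bars denote averages of array entries. The average $\overline W$ is common to both arrays, and $\overline U_1\ne\overline U_2$.

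Now reveal to the estimator every $(\delta_i,\delta_iY_i)$, the cell of every unit, and the exact $X_i$ of every unit except the isolated nonresponses. These data determine $\mathcal E$, all ranks, and all positions among the cut points. Integrating an isolated nonresponse over its cell removes the term containing $\overline U_a$, by (A.1). The observed responses have the same conditional law under both priors.

The two laws of the revealed data are thus proportional on $\mathcal E$, so they agree conditionally on $\mathcal E$. Their total variation distance is $o(1)$.

**Step 5: the targets are separated.** Changing the label of one slab changes each of $Z$ and $T$ by at most the mass of that slab. The squared masses of all slabs sum to at most $m/B$. Each prior has density at most $3^N$ relative to uniform labels, since $1/2\le Z\le3/2$. For fixed $t>0$, the bounded differences inequality therefore gives, under either prior,

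$$\Pr\{|Z-E_0Z|>t\ \text{ or }\ |T-E_0T|>t\}\le4\cdot3^Ne^{-2t^2B/m}\to0.$$

Let $\widehat F_{cc}$ be the empirical distribution function of the observed responses. Its error for $F_{cc}(y)$ is $O_p(N^{-1/2})=o_p(\rho)$. By (A.3), under prior $a$,

$$\frac{F(y)-\widehat F_{cc}(y)}\rho=\theta_a+o_p(1),\qquad\theta_a=\frac{\overline U_a\sum_c\Delta_c}{2\rho\overline W}.$$

By (A.1), $|\theta_1-\theta_2|\ge c_0$ for a constant $c_0>0$.

Consider the test that chooses the $\theta_a$ nearest to $\{\widehat F(y)-\widehat F_{cc}(y)\}/\rho$. Outside an event of probability $o(1)$, it is correct whenever $|\widehat F(y)-F(y)|<c_0\rho/4$. By Step 4, its two error probabilities sum to at least $1-o(1)$. So under some law in $\mathcal P(\zeta)$, the estimation error is at least $c_0\rho/4$ with probability at least $1/2-o(1)$. Finally, $c_0\rho/4\ge N^{-m/r-\nu}$ for large $N$. ∎

### A.3 Proof of Remark 1

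For $|f|\le1$ with $\int f\,d\mu=0$, let $\Pr(\delta=1)=1/2$. Let $X$ have law $\mu$ among complete cases and law $(1+\zeta f)\mu$ among nonresponses. These laws lie in $\mathcal P(\zeta)$.

KDR is $N^{-1}\sum_i\widehat Q\{y_l|S(X_i)\}$, where $\widehat Q$ is the Nadaraya–Watson fit to the complete cases, taken as zero if there are none. Let $\Gamma_l(s)$ be the expected fit at $s$ from $N-1$ units. It does not depend on $f$. The bias equals a term free of $f$ plus

$$\frac\zeta2\int f(x)\,[\Gamma_l\{S(x)\}-Q(y_l|x)]\,d\mu(x).$$

Split the bracket at a median $c_l$, dividing ties so that the halves have equal mass. Take $f=\pm1$ on the halves, with either orientation. For one orientation, the absolute bias is at least

$$\frac\zeta2\int|\Gamma_l\{S(x)\}-c_l-Q(y_l|x)|\,d\mu(x). \tag{A.5}$$

By log-concavity, the normalized weight of the complete cases with the $k$ largest index values is nondecreasing in $s$, for each $k$. Summation by parts bounds the total variation of the fit, and hence of $\Gamma_l$, by $N$. The range of $(\Gamma_l-c_l)_{l\le r}$ is therefore covered by at most $1+rN/t$ balls of $\ell_1$ radius $t$. Its $t$-neighbourhood has volume at most $(1+rN/t)(4t)^r$.

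For $t=c'N^{-1/(r-1)}$ with $c'$ small, this volume is at most $e_0/(2A_0)$, in the notation of Step 2. So $\mathbf Q(X)$ lies outside the neighbourhood with $\mu$-probability at least $e_0/2$. The sum of (A.5) over $l$ is then at least $\zeta te_0/4$. ∎

### A.4 Proof of Theorem 2

**Part (a).** Given all $(X_i,Y_i)$, units are retained independently with probabilities $\eta\pi(X_i)/p(X_i)\ge\eta^2$. The probability that none is retained is exponentially small. Let $T_i\le N$ be one plus the number of consecutive unretained units, other than $i$, immediately before $i$ on the circle. It is dominated by a geometric variable, so its conditional second moment is at most $C$.

Suppose the links are correct. A retained unit $i$ is used $T_i$ times in (3). Replacing each indicator by $Q(y_l|X_{i^*})$ therefore costs a centred term with variance at most $C/N$.

The step from $i$ to its successor lies on at most $T_i$ of the paths from a unit to its match. The total variation of $Q(y_l|X_i)$ around the circle is at most

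$$1+C\sum_{i<N}|S_{j,(i+1)}-S_{j,(i)}|^{1/2}\le CN^{1/2},$$

where $S_{j,(i)}$ are the ordered index values. Replacing $Q(y_l|X_{i^*})$ by $Q(y_l|X_i)$ thus costs at most $CN^{-1/2}$ in expectation. The remaining sample mean has expected error at most $N^{-1/2}$.

Suppose instead that $p=\pi$. The retention indicators are then independent Bernoulli$(\eta)$ variables, independent of all $(X_i,Y_i)$. By rotational symmetry, the conditional mean of (3) is $1-(1-\eta)^N$ times the full-data empirical distribution function. Changing the indicator of unit $i$ changes (3) by at most $T_i/N$. The Efron–Stein inequality bounds the conditional variance by $C/N$. This proves (a).

For part (b) we first reduce the problem to a bound on $\tau$.

**Lemma 2.** *For any index, with probability at least $1-\gamma$, the error of (5) over $\mathcal Y$ is at most $C(\tau+N^{-1/2})$ if $Q\in\mathcal Q$, and at most $CN^{-1/2}$ if $p=\pi$. Here $C$ depends only on $\eta$ and $\gamma$.*

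*Proof.* By Markov's inequality, $\Psi(1/\pi)\le2\tau/\gamma$ with probability at least $1-\gamma/2$. On this event $\Psi(\widehat w)\le2\tau/\gamma$, and $\widehat w=1/\pi$ if $p=\pi$. With $Q_i=Q(y|X_i)$,

$$\widehat F_B(y)-F(y)=\frac1N\sum_i(\delta_i\widehat w_i-1)Q_i+\frac1N\sum_i\delta_i\widehat w_i\{I(Y_i\le y)-Q_i\}+\frac1N\sum_i\{Q_i-F(y)\}.$$

If $Q\in\mathcal Q$, the first term is at most $\Psi(\widehat w)$ in absolute value.

The weights depend only on $(X_i,\delta_i)_{i\le N}$. Condition on these variables, symmetrize the second term, sort the $Y_i$ and apply Doob's inequality. This bounds its expected supremum by $4/(\eta N^{1/2})$.

The third term is the conditional mean, given the covariates, of the full-data empirical error. By Jensen's inequality it obeys the same bound. The same symmetrization also bounds the error of the estimator with weights $1/\pi$, for any $Q$. A second use of Markov's inequality completes the proof. ∎

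We use three published facts. Let $H(t)$ denote the logarithm of the covering number at radius $t$ in the norm $(N^{-1}\sum_if_i^2)^{1/2}$.

1. For independent centred $|\xi_i|\le1/\eta$, a class in $[0,1]^N$ and $0\le a\le1$, Dudley's chaining bound gives
$$E\sup_f\Big|N^{-1}\sum_i\xi_if_i\Big|\le C\Big\{a+N^{-1/2}+N^{-1/2}\int_a^1H(t)^{1/2}dt\Big\}. \tag{A.6}$$
2. A class of binary vectors of VC dimension at most $v\ge1$ has $H(t)\le Cv\log(e/t)$ for $t\le1$, with binary centres (Haussler, 1995).
3. Monotone vectors in $[0,1]^N$ have $H(t)\le C/t$. A bounded ball of $C^m([0,1]^r)$ has supremum norm entropy at most $Ct^{-r/m}$ (van der Vaart & Wellner, 1996, Theorems 2.7.5 and 2.7.1).

We apply (A.6) conditionally on the covariates, with $\xi_i=\delta_i/\pi(X_i)-1$.

**Part (b).** Put $\alpha=m/r\le1$. By construction,

$$V=\sum_{j\le m}\sum_{k\ge1}a_{jk}\,b_{j+m(k-1)}$$

for fixed vectors with $\|a_{jk}\|\le2^{-\alpha(k-1)}$. Such a sum lies in $[0,1]^r$ for every choice of binary digits.

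The order of $S_j$ is the lexicographic order of its digits. Along this order, in any configuration with the observed ranks, the $k$th digit changes fewer than $2^k$ times. The possible vectors of $k$th digits thus have VC dimension at most $2^k$.

Fix an integer $J\ge1$. Discard the digits with $k>J$. For $k\le J$, cover the vectors of $k$th digits at radius $4^{k-J}$. The resulting error in $(V(x_i))_{i\le N}$ is at most

$$C2^{-\alpha J}+C\sum_{k\le J}2^{-\alpha k}4^{k-J}\le C2^{-\alpha J}.$$

The logarithm of the number of approximants is at most $C\sum_{k\le J}2^k(1+J-k)\le C2^J$.

Covering the links at radius $2^{-\alpha J}$ adds at most $C2^J$ to the entropy. The links are uniformly Lipschitz, so $\mathcal F$ has $H(t)\le Ct^{-r/m}$. In (A.6), take $a=N^{-m/r}$ if $m\le r/2$, and $a=0$ otherwise. This bounds $\tau$ by the right side of (6), and Lemma 2 applies. ∎

### A.5 Proof of Theorem 3

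**Part (a).** Put $\ell=\lceil(\log_3N)/4\rceil$ and $\epsilon=1/(m\ell)$. For $0\le a<m\ell$, let $n_a(x)=\lfloor q(a\epsilon|x)/\epsilon\rfloor$. Define $S_j(x)$ as the lexicographic position of the string

$$\big(n_{(j-1)\ell}(x),\dots,n_{j\ell-1}(x)\big).$$

Since the densities are at most 2, $n_{a+1}-n_a\in\{0,1,2\}$. So $S_j$ takes at most $P=2m\ell N^{1/4}$ values.

For $y\in[a\epsilon,(a+1)\epsilon]$ with $(j-1)\ell\le a<j\ell$, write

$$q(y|x)=\epsilon n_{(j-1)\ell}(x)+\epsilon\{n_a(x)-n_{(j-1)\ell}(x)\}+e(x),\qquad|e(x)|\le3\epsilon.$$

We bound the contribution of each term to $\tau$. The last contributes at most $3\epsilon/\eta$.

The middle term is at most $2/m$ and is constant on the tie classes of $S_j$. Maximizing over $j$ and over a sign for each class involves at most $m2^P$ sums. The sub-Gaussian maximal inequality bounds its contribution by

$$\frac Cm\Big(\frac{P+\log m}N\Big)^{1/2}\le C(\epsilon\ell^2N^{-3/4})^{1/2}\le C(\epsilon+N^{-1/2}).$$

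The first term is monotone along the order of $S_j$. Changing $j$ to $j'$ changes it by at most $2|j-j'|/m$. For $0<t\le1$, choose at most $1+1/t$ values $j'$ such that every $j$ is within $mt$ of one of them. The first term is then within $2t$ of a vector that is monotone in one of these orders. Its class has $H(t)\le C/t$, so it contributes at most $CN^{-1/2}$ by (A.6).

Thus $\tau\le C(\epsilon+N^{-1/2})$, and Lemma 2 proves (a).

**Part (b).** Put $B=5mN^2$ and $d=\lceil m\log(5B)\rceil=O(m\log N)$. Let $\mu$ be uniform on $[0,1]^d$. On $[(l-1)/d,l/d]$, let the conditional density of $Y$ be $1+(x_l-1/2)$ on the first half and $1-(x_l-1/2)$ on the second. At the midpoint $y_l$,

$$Q(y_l|x)=y_l+(x_l-1/2)/(2d).$$

Given an index, form slabs and cells as in Step 1 of A.2. There are at most $e^d$ cells, so the differential entropy of $X$ given its cell is at least $-d$. By subadditivity, some coordinate $X_l$ has conditional entropy at least $-1$.

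Let $M_c$ be the median of $X_l$ in cell $c$. A real variable with mean absolute value $v$ has entropy at most $\log(2ev)$. Hence $E|X_l-M_{c(X)}|\ge1/(2e^2)$. The function $f(x)=\operatorname{sign}(x_l-M_{c(x)})$ integrates to zero on each cell, and

$$\int f(x)Q(y_l|x)\,d\mu(x)\ge\frac1{4e^2d}.$$

Consider two laws with $\Pr(\delta=1)=1/2$, under which $X$ has law $\mu$ among complete cases and law $(1\pm f/2)\mu$ among nonresponses. Their covariate densities and selection probabilities lie in the stated ranges. Their targets are $F_\pm(y_l)=y_l\pm\Delta$, with $\Delta\ge1/(16e^2d)$.

The cells, indicators and observed responses have the same joint law in both cases. They determine the ranks unless two units share a slab, which has probability at most $mN^2/(2B)=1/10$. The data available to a link-free estimator are therefore within total variation distance $1/10$ under the two laws. Under one of them, its error is at least $\Delta$ with probability at least $0.45$.

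Both marginal densities of $Y$ are at most $3/2$. So their quantiles of level $y_l$ lie on opposite sides of $y_l$, each at distance at least $2\Delta/3$. The same testing argument gives the quantile bound. ∎
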